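# Limits of Indexing in Power Aware File Downloading: A Worst-Case Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what fraction of the optimal throughput an index rule can guarantee in the file downloading model of Wei and Neely. Such a rule computes each user's action and priority deterministically from that user's parameters and a common power price.

The first case has one thread, one rate per user and no power limit, with each user's arrival and completion probabilities summing to at most one. Here Whittle's index guarantees exactly $1-1/e$, and no scale-invariant index does better. Rounding it to powers of $0.7$, with ties going to shorter idle times, raises the guarantee to $0.7$. No index rule reaches $0.725$. As per-user loads tend to zero, a rounded index has the best guarantee of all index rules.

The second case allows many threads, several rates and a power budget. The plain drift-plus-penalty index with parameter $V$ earns half the optimum, up to $O(1/V)$. As the number of threads grows, one half is the limit for every rule whose rate is nonincreasing in the price and continuous at price zero, however the users are selected.

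## I. Introduction

Consider an access point that uses $M$ threads to send files to $N>M$ users in slotted time. A user is either *active*, with one unfinished file, or *idle*. An idle user $n$ becomes active with probability $\lambda_n$ per slot. On each slot the access point picks at most $M$ active users and a transmission option for each. The option fixes the power spent and the probability $\phi_n$ that the file completes. The objective is weighted throughput under an average power budget.

Wei and Neely [1] proposed an index rule for this problem. Each user computes an action and a priority from its own parameters and one virtual queue. The rule meets the power budget and is nearly optimal in simulations. The journal version [2] proves it optimal in a special case without a power constraint. Neither paper gives a general multi-user throughput guarantee, and Section II shows that the rule's ratio to the optimum can approach $M/N$.

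This paper studies how much a better index can recover. It first treats one thread and one rate per user, with $\lambda_n+\phi_n\le1$ and no power limit:

- Whittle's index has worst-case ratio exactly $1-1/e$. No index whose ranking is independent of the unit of reward does better.
- A deliberately rounded Whittle index guarantees $0.7$. A frame-based version keeps this guarantee under a power budget, up to an arbitrarily small error.
- No index rule guarantees more than a constant $\gamma^*\in[0.7,\,0.725)$, defined by an explicit inequality. A rounded index attains $\gamma^*$ in the limit of small per-user loads.

Next, the paper treats the full model. Deleting the denominator from the index of [1] guarantees half the optimum, up to $O(1/V)$. For large $M$ this cannot be improved by any rule whose rate is nonincreasing in the price and continuous at price zero. In particular, no such rule is asymptotically optimal on all large systems.

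Prior work on finite-source queues identifies conditions under which priority rules are exactly optimal [3]–[5]. For example, serving the shortest idle time first maximizes utilization in continuous time [4]. Constant-factor guarantees are known for related restless bandits [6]. They include $1/2$ for monotone bandits [7], $1-1/e$ for deterministic blocking and recharging [8], [9], and $1/2$ for greedy rules with random blocking or usage times [10], [11]. Theorem 4 adapts the charging argument of [10], [11] and combines it with the virtual queue method of [12].

In other models, examples show that Whittle's index can perform badly [13], or that no index policy is exactly optimal [14], [15]. Policies built from a relaxation of the whole system can handle several constraints and are asymptotically optimal under suitable assumptions [16]. The current paper differs in optimizing the worst-case ratio over the choice of index.

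## II. Index Rules

User $n$ has a weight $w_n>0$ (written $c_n\overline B_n$ in [1]) and a finite action set. Action $\alpha$ completes the file with probability $\phi_n(\alpha)$, uses power $p_n(\alpha)$, and earns reward $r_n(\alpha)=w_n\phi_n(\alpha)$. These values are zero for the idle action and positive otherwise. A user whose file completes is idle on the next slot.

Let $r(t)$ and $p(t)$ be the total reward and power on slot $t$. *Throughput* is the $\liminf$ of the expected time average of $r(t)$. A policy is *feasible* if the $\limsup$ of the expected time average of $p(t)$ is at most $\beta$. Let $\mu^*$ be the supremum of throughput over feasible policies, which may be randomized and history dependent.

As in [1], define
$$Q(t+1)=\max\{Q(t)+p(t)-\beta,\,0\},\qquad Q(0)=0.$$
For a parameter $V>0$, call $q(t)=Q(t)/V$ the *price*. If $Q(t)$ is bounded, the policy is feasible. Let $C_0$ be an upper bound on $(p(t)-\beta)^2/2$. Squaring the update and summing gives, under any policy,
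$$\frac1T\sum_{t<T}q(t)\,(p(t)-\beta)\ge-\frac{C_0}{V}.\tag{1}$$

An *index rule* is a deterministic map from the local data $(w_n,\lambda_n,\phi_n(\cdot),q\,p_n(\cdot))$ to a proposed action and an index in a totally ordered set. Among active users with non-idle proposals, the server takes up to $M$ with the largest indices. Ties are broken by label. The rule may depend on $M$, but not on $N$, $\beta$ or the other users' parameters. The rule of [1] maximizes
$$\frac{r_n(\alpha)-q\,p_n(\alpha)}{1+\phi_n(\alpha)/\lambda_n}.\tag{2}$$

Suppose a user has one non-idle action. Call $\rho_n=\lambda_n/\phi_n$ its *load*, and let $y_n$ be the fraction of slots on which it is served. Arrivals balance completions, so
$$y_n=\rho_n\times(\text{fraction of slots on which } n \text{ is idle}).\tag{3}$$

*Example.* Take $\beta$ so large that $q=0$, and let $\delta$ be small. Let $M$ bulk users have $(\lambda,\phi,r)=(1-\delta^2,\delta^2,\delta/(1-\delta))$, and let $N-M$ bursty users have $(\delta,1-\delta,1)$. Their indices (2) are $\delta(1+\delta)$ and $\delta$. The bulk users therefore have priority and are idle a fraction $\delta^2$ of the time. Throughput is at most $M\delta(1+2\delta)$.

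Under the opposite priority, a user waits only while a bursty user is served. This happens on at most a fraction $N\delta$ of the slots, so (3) gives $\mu^*\ge N\delta(1-N\delta)$. The resulting bound on the ratio tends to $M/N$.

## III. Single-Rate Scenario

Throughout this section, $M=1$, each user has one non-idle action, and $\lambda_n+\phi_n\le1$. The last condition holds whenever files and idle periods both last at least two slots on average. Until Section III-G there is no power limit, so $q=0$. An index rule is then a fixed priority order. Its Markov chain has one recurrent class, which is aperiodic and contains the all-idle state.

The *worst-case ratio* of a rule is the infimum of throughput divided by $\mu^*$. The *light-load ratio* is the limit, as $\delta\to0$, of the same infimum over systems with all $\rho_n\le\delta$. It is at least the worst-case ratio.

### A. The rounded index

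A lone user that pays $\nu$ per transmission earns $(r_n-\nu)y_n$, so its Whittle index is $r_n$. This index ignores time scales: one long file can block a user that would have requested many short files in the meantime.

For $\gamma\in(0,1)$, the *$\gamma$-rounded rule* is as follows:

- Place user $n$ on level $j$ if $\gamma^j\le r_n<\gamma^{j-1}$.
- Serve the smallest-numbered level that has an active user.
- Within that level, serve the active user with the largest $\lambda_n$.

After scaling rewards by a power of $\gamma$, the levels may be numbered $1,\dots,J$.

Put $\kappa=1/\gamma-1$. A *profile* is a finite sequence $(a_j,z_j)$ with $0\le z_j\le a_j<1$ and $\sum_ja_j\le1$. It describes level $j$ using a fraction $a_j$ of the slots and earning $\gamma^j(a_j+\kappa z_j)$. Write $\pi_j=\prod_{i<j}(1-a_i)$. The analysis rests on the inequality
$$\sum_j\gamma^j\pi_j\big(a_j+\kappa\psi(a_j,z_j)\big)\ \ge\ \gamma\sum_j\gamma^j(a_j+\kappa z_j),\tag{4}$$
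where $\psi$ is one of
$$\psi_0(a,z)=z,\qquad \psi_1(a,z)=\frac{z(1-a^2)}{1-az}.$$
Note that $(1-a)z\le\psi_1\le\psi_0$ and $\psi_1(a,a)=a$.

Call $\gamma$ *admissible* if (4) holds with $\psi_0$ for every profile. Define $\gamma^*$ as the supremum of the admissible values.

### B. Decoupling the levels via shadow copies

Give each user an arrival coin and a completion coin on every slot. A *shadow copy* of a set $G$ simulates $G$ running alone under a priority order, starting with all users idle. It uses the real coins, but advances only on certain slots:

- It advances whenever the real server serves the copy's first active user.
- While it is empty, it may advance on slots when no user of $G$ is served.

The decision to advance is made before the coins are seen. In its own time, the copy therefore has the law of $G$ running alone.

In both uses below, the server never serves a user that is active in the copy but is not first there. It follows by induction that every user active in the copy is really active. Indeed, completions agree. A user that receives a file in the copy is not served on that slot, so it really becomes or remains active.

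**Lemma 1.** Let $G_j$ be any subset of level $j$. Let $u_j$ and $R_j$ be its busy fraction and throughput when it runs alone under the rounded rule. Define $v_{J+1}=0$ and
$$v_j=\min\{\gamma^j,\ R_j+(1-u_j)v_{j+1}\}.$$
Then the rounded rule has throughput at least $v_1$ in the full system.

*Proof.* Call a slot *$j$-open* if levels $1,\dots,j-1$ have no active user. Advance a shadow copy of $G_j$ when its first active user is served, and on every $(j+1)$-open slot. On the latter slots the copy is empty. Every other $j$-open slot serves level $j$ and earns at least $\gamma^j$.

We show by backward induction that the $j$-open slots before time $t$ earn at least $v_j$ times their number, up to $o(t)$, with probability 1. Suppose the copy has made $K$ steps. By the ergodic theorem, its busy steps earn $KR_j+o(t)$ and its empty steps number $K(1-u_j)+o(t)$. The empty steps are exactly the $(j+1)$-open slots, to which the induction hypothesis applies. This proves the claim. Every slot is 1-open, so the lemma follows. ∎

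**Lemma 2.** Suppose (4) holds for all profiles, with $\psi=\psi_0$ or $\psi=\psi_1$. If a profile satisfies
$$v_j\ge\min\big\{\gamma^j,\ \gamma^j(a_j+\kappa\psi(a_j,z_j))+(1-a_j)v_{j+1}\big\}\tag{5}$$
for all $j$, then $v_1\ge\gamma\sum_j\gamma^j(a_j+\kappa z_j)$.

*Proof.* If the second term attains every minimum, unroll (5) and apply (4). Otherwise, for some $j$,
$$v_1\ge\sum_{i<j}\gamma^i\pi_i\big(a_i+\kappa\psi(a_i,z_i)\big)+\gamma^j\pi_j.$$
Put $m=1-\sum_{i<j}a_i$. Then $m\le\pi_j$ and $\sum_{i\ge j}\gamma^i(a_i+\kappa z_i)\le\gamma^{j-1}m$. There are two cases.

1. If $m\le\gamma$, apply (4) to the profile that ends with $(m,m)$ in position $j$. Its last term on the left is $\gamma^{j-1}\pi_jm\le\gamma^j\pi_j$.
2. If $m>\gamma$, compare term by term. For $i<j$ we have $\pi_i\ge\gamma$ and $\pi_i\psi(a_i,z_i)\ge\pi_{i+1}z_i\ge\gamma z_i$. Also $\gamma^j\pi_j\ge\gamma\cdot\gamma^{j-1}m$. ∎

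### C. Performance within a level

The next three lemmas concern a set of users running alone under the largest-$\lambda$-first order. Number the users in that order.

**Lemma 3.** If all $\rho_n\le\delta$ and $\sum_n\rho_n\le1-\eta$ with $\eta>0$, then $y_n\ge(1-4\delta/\eta^2)\rho_n$ for every $n$.

*Proof.* Fix $n$. Let $W(t)$ be the sum of $1/\phi_i$ over active users $i\le n$. Each summand equals $\rho_i/\lambda_i$ and so lies between $1$ and $D=\delta/\lambda_n$.

When $W>0$, its expected increment is at most $-\eta$. In every state, the increment has mean in $[-1,1]$ and variance at most $2D$, so its second moment is at most $3D$. The drift of $W^2$ vanishes in steady state, which gives $\mathbb E[W]\le3D/(2\eta)$.

Given the current state and an arrival for user $n$, the next value of $W$ has mean at most $W+2D$. From any value $x$, the expected time for $W$ to reach zero is at most $x/\eta$. By Little's law, user $n$ is active a fraction at most
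$$\lambda_n\big(\mathbb E[W]+2D\big)/\eta\le4\delta/\eta^2$$
of the time. Now apply (3). ∎

The following is a slotted counterpart of the classical result in [4]. A related special case is treated in [2].

**Lemma 4.** Largest-$\lambda$-first maximizes the expected number of busy slots over every finite horizon.

*Proof.* Let $f(S)$ be the optimal value for a given horizon when $S$ is the active set. For $i\in S$ put $d_i(S)=\phi_i(f(S)-f(S-i))$. We prove by induction on the horizon that every $d_i(S)$ lies in $[0,1]$ and is nondecreasing in $i\in S$. For horizon zero they all vanish.

Let $X$ be $S$ together with the idle users that receive a file on the current slot. With one more slot, idling is worth $\mathbb E[f(X)]$ and serving $i$ is worth $1+\mathbb E[f(X)-d_i(X)]$. So it is optimal to serve $k=\min S$.

Let primes denote the longer horizon. Starting from $S-i$, the corresponding random set is $X$ with probability $\lambda_i$ and $X-i$ otherwise. For $i\ne k$, the identity
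$$\phi_i\big(d_k(X)-d_k(X-i)\big)=\phi_k\big(d_i(X)-d_i(X-k)\big)$$
gives
$$d_i'(S)=(1-\lambda_i)e_i,\qquad e_i=\mathbb E\big[(1-\phi_k)d_i(X)+\phi_kd_i(X-k)\big].$$
These values lie in $[0,1]$ and are nondecreasing in $i$. If $j$ is the second element of $S$, then
$$d_k'(S)=\mathbb E\big[(1-\lambda_k-\phi_k)d_k(X)+\phi_k\lambda_kd_j(X)+\phi_k(1-\lambda_k)d_j(X-k)\big].$$
All coefficients are nonnegative. Using $d_k\le d_j$ gives $0\le d_k'(S)\le(1-\lambda_k)e_j\le d_j'(S)$. Finally, if $S=\{k\}$, then $d_k'(S)=(1-\lambda_k-\phi_k)\mathbb E[d_k(X)]+\phi_k\in[0,1]$. ∎

Let $u(G)<1$ be the busy fraction of $G$ under this order. No policy in a larger system can serve $G$ more often, since the other users act only as a source of randomization.

**Lemma 5.** When $G$ runs alone, each $H\subseteq G$ is served a fraction at least $\psi_1(u(G),u(H))$ of the time.

*Proof.* Write $u=u(G)$, $h=u(H)$ and $l=u(G\setminus H)$. Consider a policy that drives shadow copies of $H$ and $G\setminus H$ in rounds, tossing any unobserved coins itself. Each round advances both copies once. A round takes two slots if both copies are nonempty, and one slot otherwise.

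The copies are independent aperiodic chains, so this policy has busy fraction $(h+l)/(1+hl)$. By Lemma 4 this is at most $u$, which gives $l\le(u-h)/(1-uh)$. Under largest-$\lambda$-first, $G\setminus H$ receives at most $l$. Hence $H$ receives at least $u-l\ge\psi_1(u,h)$. ∎

### D. The profile inequality

**Lemma 6.** For $\gamma=0.7$, inequality (4) holds with $\psi_1$ for every profile. In particular, $0.7$ is admissible.

*Proof.* Here $\kappa=3/7$. Put $g_j=\pi_j(a_j+\kappa\psi_1(a_j,z_j))-\gamma(a_j+\kappa z_j)$. We must show $\sum_j\gamma^jg_j\ge0$. Maximizing over $z$ gives
$$z-\psi_1(a,z)=\frac{az(a-z)}{1-az}\le\frac{a^3}{(1+\sqrt{1-a^2})^2}\le\Delta(a):=\frac{a^3}{4-3a^2}.\tag{6}$$

If $\pi_{j+1}\ge\gamma$, then $g_j\ge a_j(\pi_j-\gamma)\ge0$. So assume there is a first $c$ with $\pi_{c+1}<\gamma$. Put
$$U=\sum_{j<c}a_j,\qquad a=a_c,\qquad m=1-U-a.$$
Since $\gamma\le\pi_c\le e^{-U}$, we have $U\le5/14$. Also $m\le(1-U)(1-a)\le\pi_{c+1}<0.7$.

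*Levels before $c$.* Let $A_k=\sum_{j\le k}a_j$. We claim that for $k<c$,
$$\sum_{j\le k}\gamma^{j-k}g_j\ge0.3A_k-0.14A_k^2.$$
With $x=A_{k-1}$ and $y=a_k$, we have $g_k\ge y(0.3-x)$. The induction step reduces to
$$\tfrac9{70}x-0.06x^2-0.72xy+0.14y^2\ge0.$$
Since $9/70\ge0.36(x+y)$, the left side is at least $0.3x^2-0.36xy+0.14y^2\ge0$. Thus
$$\sum_{j<c}\gamma^{j-c}g_j\ge\tfrac37U-\tfrac15U^2.\tag{7}$$

*Levels after $c$.* Let $m_k=1-A_{k-1}$. We claim that for $k>c$,
$$\sum_{j\ge k}\gamma^{j-k+1}g_j\ge-m_k(\gamma-\pi_k)-\pi_km_k^2/4.$$
This holds for the empty sum. Since $a_k\le0.7$, we have $\Delta(a_k)\le a_k^2/3$, and so $\gamma g_k\ge-a_k(\gamma-\pi_k)-0.1\pi_ka_k^2$. With $x=a_k$ and $y=m_{k+1}$, the backward induction step follows from
$$0.1x^2+0.7xy+0.175y^2\le(x+y)^2/4.$$
The difference of the two sides is $0.15x^2-0.2xy+0.075y^2\ge0$. Thus
$$\sum_{j>c}\gamma^{j-c}g_j\ge-0.7m+(1-U)(1-a)(m-m^2/4).\tag{8}$$

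*Level $c$.* We have $g_c\ge a(0.3-U)-E$, where $E=\kappa(\gamma z_c-\pi_c\psi_1(a,z_c))$. Adding (7) and (8) gives $\sum_j\gamma^{j-c}g_j\ge\Phi-E$, with
$$\Phi=0.3+\tfrac9{70}U-\tfrac15U^2-\tfrac14(1-U)(1-a)(1+U+a)^2.$$
It remains to show $\Phi\ge E$.

*Case 1: $a\ge1/2$.* By (6), $E\le0.3\Delta(a)$. Expanding gives $(1-U)(1+U+a)^2\le(1+a)^2+U(3/4-2U)$. Since $(1-a)/4\le1/8$, it follows that $\Phi\ge0.3-(1-a)(1+a)^2/4$.

Now $1-\Delta(a)=(1-a)(2+a)^2/(4-3a^2)$. So it suffices that $1.2(2+a)^2\ge(1+a)^2(4-3a^2)$, that is,
$$0.8-3.2a+0.2a^2+6a^3+3a^4\ge0.$$
This polynomial is positive at $1/2$ and increasing from there on.

*Case 2: $a<1/2$.* Put $y=\pi_c(1-a^2)\ge\gamma(1-a^2)$. Since $1/(1-az)\ge1+az$,
$$E\le\kappa\max_{z\ge0}\big[(\gamma-y)z-yaz^2\big]=\frac{\kappa(\gamma-y)_+^2}{4ay}\le\frac{\kappa a\,(\gamma-y)_+}{4(1-a^2)}\le\frac{\big(U-0.3+(1-U)a^2\big)_+}{14}.$$
Let $a_0=(1-U)/3$, and let $\Phi_0$ be the value of $\Phi$ at $a=a_0$. Direct expansion gives
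$$\Phi=\Phi_0+\tfrac14(1-U)(a-a_0)^2(3-4a_0+a)\ge\Phi_0+\tfrac5{12}(1-U)(a-a_0)^2,$$
$$270\,\Phi_0=1-\tfrac{37}7U+6U^2+50U^3+10U^4.$$
The tangent bound $50U^3\ge6U-0.8$ shows that $\Phi_0>0$. Also $a^2/14-\frac5{12}(a-a_0)^2\le a_0^2/11.6$ for all $a$. It therefore suffices that
$$\Phi_0\ge\frac{U-0.3}{14}+\frac{(1-U)^3}{104.4}.$$
Multiplied by $270$, the difference of the two sides is at least $4.18-16.8U-1.8U^2+52.6U^3$. By $U^3\ge U/3-2/27$, this is at least $0.28+U(0.73-1.8U)>0$. ∎

### E. Performance theorem

**Theorem 1.** Suppose there is one thread, one rate per user and no power limit, and that $\lambda_n+\phi_n\le1$ for all $n$.

(a) The $0.7$-rounded rule has throughput at least $0.7\mu^*$.

(b) If $\gamma$ is admissible and all loads are at most $\delta$, the $\gamma$-rounded rule has throughput at least $(\gamma-6\delta^{1/3})\mu^*$.

*Proof.* (a) Let $G_j$ be all of level $j$, and let $y^*(H)$ be the fraction of slots that an optimal stationary policy gives to a set $H$. Put $a_j=y^*(G_j)\le u_j$. For $s\in[\gamma^j,\gamma^{j-1}]$ let $H_s=\{n\in G_j:r_n>s\}$, and let $z_j$ be the average of $y^*(H_s)$ over this interval. This defines a profile with $\mu^*=\sum_j\gamma^j(a_j+\kappa z_j)$.

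We have $u(H_s)\ge y^*(H_s)$, and $\psi_1(u_j,\cdot)$ is increasing and convex. Lemma 5 and Jensen's inequality give $R_j\ge\gamma^j(u_j+\kappa\psi_1(u_j,z_j))$. Hence $\gamma^j-v_j$ is at most
$$(1-u)\Big[\gamma^j-v_{j+1}-\kappa\gamma^j\,\frac{z_j(1+u)}{1-uz_j}\Big]_+$$
at $u=u_j$. This expression is nonincreasing in $u$. Replacing $u_j$ by $a_j$ gives (5) with $\psi_1$. Lemmas 1, 2 and 6 complete the proof.

(b) Let $\eta=\delta^{1/3}$, which may be assumed less than $1/6$. Sort the users by decreasing reward, and let $G$ be the longest initial segment with total load at most $1-\eta$. Every policy has $y_n\le\rho_n$ and $\sum_ny_n\le1$. Therefore $\sum_{n\in G}r_n\rho_n\ge(1-\eta-\delta)\mu^*$.

Let $G_j$ be the part of $G$ on level $j$. Lemma 3 gives $\sum_jR_j\ge(1-4\eta)(1-2\eta)\mu^*$. Put $a_j=u_j$ and define $z_j$ by $R_j=\gamma^j(a_j+\kappa z_j)$. This is a profile, because $u_j$ is at most the total load of $G_j$. It satisfies (5) with $\psi_0$, so Lemmas 1 and 2 apply. ∎

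### F. Optimality over index rules

The next theorem assumes no continuity or monotonicity of the index.

**Theorem 2.** In the setting of Theorem 1, the largest light-load ratio of any index rule is $\gamma^*$, and the $\gamma^*$-rounded rule attains it. Moreover, $0.7\le\gamma^*<0.725$.

*Proof.* Suppose a rule has light-load ratio greater than $\gamma$. We show that $\gamma$ is admissible. For small $\rho$, let *type* $(r,k)$ have reward $r$, $\phi=\rho^{2k}$ and $\lambda=\rho^{2k+1}$, where $k\ge1$. All these types have load $\rho$, and larger $k$ means a slower user. None can propose the idle action, since the ratio would then be zero. Write $I(r,k)$ for the index.

*Step 1: if $r'\ge r/\gamma$, then $I(r',k')>I(r,k)$ for all $k,k'$.* Otherwise take $n$ users of each type, labelled so that those of type $(r,k)$ have priority. Let $f$ be the fraction of slots on which all of those are idle. By (3), $n\rho f\le1$. So as $n\to\infty$ the throughput tends to $r$. By the same bound, serving only the other type earns $r'$ in the limit. The ratio tends to $r/r'\le\gamma$, a contradiction.

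*Step 2: for every $J$, some $r$ and some $k\ge J$ satisfy $I((1+\rho)r,k+1)\ge I(r,k)$.* Otherwise $I((1+\rho)^i,J+i)$ decreases in $i$, contrary to Step 1.

*Step 3: realizing a profile.* Fix $a_1,\dots,a_J$, not all zero. With $\psi_0$, the difference of the two sides of (4) is affine in $z_j$, and its slope has the sign of $\pi_j-\gamma$. So it suffices to treat $z_j=0$ for $j\le c$ and $z_j=a_j$ for $j>c$, for some $c\ge1$. With $r$ and $k$ from Step 2, put
$$r_j=\begin{cases}(1+\rho)\,r\gamma^{j-c},&j\le c,\\ r\gamma^{j-c-1},&j>c.\end{cases}$$
Let group $j$ consist of $\lfloor(1-\rho^{1/3})a_j/\rho\rfloor$ users of type $(r_j,\,k+c+1-j)$. By Steps 1 and 2, the users can be labelled so that the rule serves the groups in the order $1,\dots,J$, slowest first. By Lemma 3, the reverse order shows that $\mu^*\ge\sum_jr_j(a_j-o(1))$ as $\rho\to0$.

Under the rule, let $f_j$ be the fraction of slots on which groups $1,\dots,j-1$ are all idle. Consider a user of group $j$, with parameter $\lambda$. The earlier groups contain at most $1/\rho$ users, each with arrival probability at most $\rho^2\lambda$. Their busy periods therefore begin at rate at most $\rho\lambda$. The user is not served during such a period, so it is idle for at most $1/\lambda$ of its slots in expectation.

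The user is thus idle a fraction at most $f_j+\rho$ of the time. By (3), group $j$ is served a fraction
$$f_j-f_{j+1}\le a_j(f_j+\rho).$$
Induction gives $f_j\ge\pi_j-\rho\sum_{i<j}a_i$. The first $j$ groups therefore receive at most $\sum_{i\le j}\pi_ia_i+\rho$. Since the rewards decrease, summation by parts gives
$$\text{throughput}\le\sum_jr_j\pi_ja_j+\rho r_1.\tag{9}$$
Dividing by $r\gamma^{-c}$ and letting $\rho\to0$ proves (4). Hence $\gamma$ is admissible, and no light-load ratio exceeds $\gamma^*$.

*Step 4: bounds on $\gamma^*$.* Take $\gamma=0.725$, $a=(0.13,\,0.32,\,0.32,\,0.23)$ and $c=2$. After division by $\gamma^2$, the left side of (4) is below $0.7142$ and the right side is above $0.7148$. So $0.725$ is not admissible, and no light-load ratio exceeds it. By Theorem 1(b), no larger value is admissible either.

The admissible set is closed in $(0,1)$ and contains $0.7$. Thus $\gamma^*$ is admissible and lies in $[0.7,\,0.725)$. Theorem 1(b) shows that the rounded rule attains it. ∎

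Call a rule *scale invariant* if multiplying two users' weights by the same constant never changes the comparison of their indices. Whittle's index and the index (2) have this property. The rounded index does not, and the next theorem shows that its gain depends on this.

**Theorem 3.** In the setting of Theorem 1, every scale-invariant rule has light-load ratio at most $1-1/e$. Whittle's index has worst-case ratio exactly $1-1/e$.

*Proof.* Assume the light-load ratio is positive, so that Step 1 holds for some $\gamma$. Color a pair $k<k'$ red if $I(1+\rho,k')\ge I(1,k)$, and blue otherwise. By Ramsey's theorem, some infinite set of integers has all its pairs of one color. A blue set $k_1<k_2<\cdots$ would make $I((1+\rho)^i,k_i)$ decreasing, by scale invariance. This contradicts Step 1.

Choose $k_1>\dots>k_J$ from a red set, with $J\ge2$. Repeat Step 3 with types $((1+\rho)^{-j},k_j)$ and $a_j=1/J$. These groups are again served slowest first. As $\rho\to0$, (9) bounds the ratio by $1-(1-1/J)^J$. Now let $J\to\infty$.

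The lower bound is the familiar greedy estimate (compare [8]). Order the users by decreasing reward and put $x_n=\lambda_n/(\lambda_n+\phi_n)$. By (3), $y_n/x_n$ is the fraction of slots on which $n$ is not waiting. Thus $y_n\ge x_n(1-\sum_{i<n}y_i)$, and
$$\sum_{i\le n}y_i\ge1-\prod_{i\le n}(1-x_i)\ge(1-1/e)\min\Big\{1,\sum_{i\le n}x_i\Big\}.$$
No policy gives the first $n$ users more than this minimum. Summation by parts completes the proof. ∎

### G. Average power constraints via frames

Now impose a budget $\beta$, and divide time into frames of $\tau$ slots. At the start of a frame, read the price $q$ and set aside the users with $r_n\le qp_n$. During the frame, apply the $0.7$-rounded rule to the net rewards $r_n-qp_n$ of the remaining users.

**Corollary 1.** With one thread, one rate per user and $\lambda_n+\phi_n\le1$, this policy is feasible. Its throughput is at least $0.7\mu^*-O(1/\tau+\tau/V)$, where the constant depends on the system but not on $\tau$ or $V$.

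*Proof.* A frame that starts with $q\ge\max_nr_n/p_n$ uses no power, so $Q(t)$ is bounded.

At price $q$, the unconstrained optimum for the net rewards is at least $\mu^*-q\beta$. By Theorem 1(a), the chosen order has long-run net reward at least $0.7\mu^*-q\beta$. There are finitely many orders, each gives a finite chain with one recurrent class, and the net rewards are bounded. So from any starting state,
$$\mathbb E\sum_{t\in\text{frame}}\big[r(t)-q\,(p(t)-\beta)\big]\ge0.7\mu^*\tau-O(1).$$
Within a frame, $|q(t)-q|=O(\tau/V)$. Sum over frames and apply (1). ∎

## IV. Multi-Rate File Downloading

This section returns to the full model, with any $M$, any finite action sets and a power budget. The condition $\lambda_n+\phi_n\le1$ is dropped.

### A. Drift-plus-penalty indexing

Remove the denominator from (2). The resulting rule does not use $\lambda_n$:

- Each active user computes $I_n(t)=\max_\alpha[r_n(\alpha)-q(t)p_n(\alpha)]$.
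- The server takes up to $M$ users with the largest positive indices and uses their maximizing actions.

**Theorem 4.** In every system, this rule is feasible and has throughput at least $\mu^*/2-C_0/(2V)$.

*Proof.* No power is used once $q(t)$ exceeds every ratio $r_n(\alpha)/p_n(\alpha)$, so $Q(t)$ is bounded.

Take any feasible comparison policy, and a sequence of horizons along which its expected action frequencies converge. Let $R_n$, $P_n$ and $y_n$ be its limiting reward, power and service fraction for user $n$. Then
$$\sum_nP_n\le\beta,\qquad\sum_ny_n\le M,\qquad R_n\le w_n\lambda_n(1-y_n).$$
The definition of the index also gives $R_n-q(t)P_n\le y_nI_n(t)$.

Now run the rule, and let $r_n(t)$ be the reward of user $n$. Bound $R_n-q(t)P_n$ according to the user's status on slot $t$:

1. For an idle user, it is at most $R_n$.
2. For a served user, it is at most $y_nr_n(t)$.
3. For a waiting user, it is at most $y_nI_n(t)$. If this is positive, $M$ users are served and all have index at least $I_n(t)$. So the sum over waiting users is at most the sum of the served indices, which is $r(t)-q(t)p(t)$.

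Adding these bounds gives
$$\sum_nR_n\le\sum_{n\text{ idle}}R_n+\sum_ny_nr_n(t)+r(t)-q(t)\,(p(t)-\beta).$$
Arrivals and completions of a user differ by at most one. Hence, up to a vanishing error, the expected time average of $R_n\mathbf 1\{n\text{ idle}\}$ is $R_n/(w_n\lambda_n)\le1-y_n$ times that of $r_n(t)$. The first two sums on the right therefore average to at most the average of $r(t)$. Apply (1) and take the supremum over comparison policies. ∎

### B. Optimality of one half

Call a rule *regular* if the completion probability of each user's proposal is nonincreasing in $q$ and continuous at $q=0$. The rule above and the rule (2) are regular, since each maximizes $f(\alpha)-qh(\alpha)$ with $f$ strictly increasing in $\phi$.

The obstruction below lies in the choice of rates. It persists when users are selected with full knowledge of the system.

**Theorem 5.** For every $\epsilon>0$ there is an $M_0$ with the following property. For every $M\ge M_0$ and every regular rule, there is a system with $M$ threads and two non-idle actions per user in which every feasible policy that transmits only with the proposed actions has throughput at most
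$$(1/2+\epsilon)\mu^*+O(1/V).$$
The system and the implied constant do not depend on $V$.

*Proof.* We construct $K+1$ systems. In each, a good policy serves one class slowly and another class quickly. The systems form a cycle, so one price cannot produce the right choices in all of them.

*Step 1: the systems.* Let $1/\delta\ge2$ be an integer. Choose $K\ge1$ with $\delta(1+\delta)^{K+1}>1$, and assume $m=\lfloor M/2\rfloor\ge\delta^{-2K-2}$. Put
$$s_k=\frac{\delta^{2k}}{2m}\quad(0\le k\le K),\qquad\beta_0=\frac12,\qquad\beta_k=\delta ms_k\quad(1\le k\le K).$$

A user of type $k\in\{0,\dots,K\}$ and scale $b$ has weight 1 and two non-idle actions:

- The *fast* action has $\phi=1$ and power $b$.
- The *slow* action has $\phi=s_k$ and power $b\delta^2\beta_K/m$.

Type 0 has $\lambda=1$. All other types have $\lambda=\beta_K/M$.

System $k$ has budget $\beta=\beta_k$ and two classes of users:

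- Class $X$ has type $k$. Its scale is $1/\delta$ if $k=0$, and 1 otherwise.
- Class $Y$ has type $k+1$, or type 0 if $k=K$. Its scale is $1+\delta$.

A class of nonzero type has $\beta/\lambda$ users, which is an integer at least $M$. Class $X$ of system 0 has $m$ users, and class $Y$ of system $K$ has one user.

In every system, slow transmissions to $Y$ earn at most $3\delta\beta$ per slot. For $k<K$ this follows from $Ms_{k+1}\le3m\delta^2s_k$. For $k=K$ it follows from $s_0\le\delta\beta_K$.

*Step 2: the optimum is nearly $2\beta$ or more.* Give $m$ threads to each class. Suppose a class has $n\ge m$ users, and its threads are offered to a uniformly random $m$-subset on every slot. With a fixed action, its throughput is
$$\Big(\frac1{n\lambda}+\frac1{m\phi}\Big)^{-1}.$$
Using the slow action, $X$ thus earns at least $\beta/(1+\delta)$, with power at most $\delta\beta$. Using the fast action, $Y$ can also earn at least $\beta/(1+\delta)$. In system $K$ this holds because its single user can earn $1/2$.

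Skip transmissions to $Y$ at random so that its average power is exactly $(1-\delta)\beta$. The resulting policy is feasible, so
$$\mu^*\ge\frac{2-\delta}{1+\delta}\,\beta.\tag{10}$$

*Step 3: some system has its thresholds in the wrong order.* Let $\theta_k\in[0,\infty]$ be the supremum of the prices at which type $k$ with scale 1 proposes the fast action. Set $\theta_k=0$ if there are no such prices. The rule sees power only through $q\,p(\cdot)$, so at scale $b$ the threshold is $\theta_k/b$. By regularity, a user proposes the fast action below its threshold, and never does so if the threshold is zero.

Let $q_X$ and $q_Y$ be the thresholds of the two classes. Some system has $q_X=\infty$, or $q_Y=0$, or $q_Y<q_X$. Otherwise every $\theta_k$ is positive and finite, and multiplying the $K+1$ inequalities $q_X\le q_Y$ gives $\delta\le(1+\delta)^{-K-1}$. This contradicts the choice of $K$. Fix such a system.

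*Step 4: the proposed actions earn little more than $\beta$.* If $q_X=\infty$, let $\chi\equiv0$. Otherwise, if $q_Y=0$, let $\chi\equiv1$. In the remaining case, let $\chi(Q)$ be 0 for $Q\le Vq_Y$, 1 for $Q\ge Vq_X$, and linear in between. Write $\chi_t=\chi(Q(t))$, and let $r_X(t)$ be the reward of class $X$.

If $\chi_t<1$, class $X$ proposes the fast action. A fast transmission earns at most its power, so $r(t)\le p(t)+3\delta\beta$. If $\chi_t>0$, class $Y$ does not propose the fast action, so $r(t)\le r_X(t)+3\delta\beta$. Hence on every slot,
$$r(t)\le(1+3\delta)\beta+(1-\chi_t)(p(t)-\beta)+\chi_t(r_X(t)-\beta).\tag{11}$$

The second term has limiting expected average at most $O(1/V)$. This is trivial if $\chi\equiv1$, and follows from feasibility if $\chi\equiv0$. Otherwise put $G(Q)=\int_0^Q(1-\chi)$. This function is nondecreasing and bounded above, and its derivative has Lipschitz constant $O(1/V)$. So
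$$G(Q(t+1))-G(Q(t))\ge(1-\chi_t)(p(t)-\beta)-O(1/V),$$
and the left side telescopes.

The third term has limiting expected average at most $\delta\beta+O(1/V)$. In system 0 this follows from $r_X(t)\le ms_0+\delta p(t)=\beta+\delta p(t)$ and feasibility.

In the other systems, let $Z(t)$ be the number of active users in $X$. Given the history and the current action, its expected increment is at most $\beta-r_X(t)$. Also, $Z(t)$ is bounded and $|\chi_{t+1}-\chi_t|=O(1/V)$. Summation by parts gives
$$\mathbb E\sum_{t<T}\chi_t(r_X(t)-\beta)\le-\mathbb E\sum_{t<T}\chi_t\big(Z(t+1)-Z(t)\big)=O(1+T/V).$$

By (11), throughput is at most $(1+4\delta)\beta+O(1/V)$. Compare this with (10) and choose $\delta$ small. ∎

## V. Conclusions

This paper has bounded what can be gained by redesigning the index in the file downloading algorithm of [1]. In the single-thread, single-rate setting of Section III, scale-invariant indices stop at $1-1/e$, a rounded index reaches $0.7$, and no index exceeds $\gamma^*<0.725$. Rounding gives the best possible guarantee in the light-load limit. With several rates and a power budget, one half is the best factor that a regular rule can guarantee for all $M$ as $V\to\infty$.

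Three questions are not settled here. The constant $\gamma^*$ is characterized exactly but evaluated only to within $[0.7,\,0.725)$, and it is not shown to be attainable for arbitrary loads. The best multi-rate guarantee for a fixed small $M$ may exceed one half. Finally, the impossibility results do not cover indices that are randomized or depend on a user's history.
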